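# Pure Exploration with Heavy-Tailed Payoffs: What Is a Known Gap Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated successive rejects algorithm of Yu et al. (2018) for Multi-Armed Bandits (MAB) with heavy-tailed payoffs must be given a lower bound on the gaps between arms. Its counterpart for bounded payoffs needs no such input. We ask what this input is worth, assuming martingale noise and $p$-th raw moments bounded by one. We obtain three results. First, for $p\ge2$ and any number of arms, we turn every adaptive algorithm for payoffs in $\{-1,1\}$ into an algorithm for heavy-tailed payoffs, with no loss in the error exponent at any mean vector. Second, for $1<p<2$ and two arms, we find the optimal exponents with and without a known gap. The latter is attained at all gaps at once by an average that tunes its own truncation. Third, these two exponents differ for every $p<2$. As $p\downarrow1$, their ratio at small gaps is asymptotic to $2^{1/(p-1)}/\sqrt{\log(1/(p-1))}$.

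## 1 Introduction

In the model of Multi-Armed Bandits (MAB), which goes back to Robbins (1952), a learner repeatedly plays one of several arms and observes a noisy payoff from that arm alone. In pure exploration with a fixed budget, the learner plays $T$ times and then names the arm it believes to be best. For bounded payoffs, the probability of error decays exponentially in $T$, and the attainable exponents have been studied closely (Audibert et al., 2010; Komiyama et al., 2022; Degenne, 2023; Wang et al., 2023).

Yu et al. (2018) extended the problem to payoffs with a bounded $p$-th moment and martingale noise. They analyzed successive rejects (SR) with two estimators. The empirical average (EA) gives a polynomially small error. The truncated empirical average (TEA) gives an exponentially small error, but its truncation level is computed from a lower bound $\underline\Delta$ on the gaps.

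In this paper, we ask whether heavy tails make $\underline\Delta$ valuable, or whether a better algorithm could do equally well without it. The question concerns exact exponents, and it raises three difficulties. First, a fixed truncation level suits only one gap. Second, the optimal exponents for several arms have no simple description even for Bernoulli payoffs, so a comparison between the two models has to cover all adaptive algorithms. Third, the usual reduction to Bernoulli payoffs rounds each payoff to a coin with the same mean, which is impossible under a moment bound.

The answer changes at $p=2$. Our contributions are as follows.

- For $p\ge2$ and any number of arms, heavy-tailed and Bernoulli bandits have exactly the same attainable exponents (Theorems 1 and 2). Prior information is therefore worth the same in both models. With two arms, $\underline\Delta$ does not improve the worst-case exponent at all.
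- For $1<p<2$, we give a version of SR that needs no gap (Theorem 3). With two arms, it is exactly optimal at every gap among consistent algorithms (Theorem 4).
- For every $p<2$, a known gap strictly improves the optimal two-armed exponent at small gaps. We find the sharp size of this improvement as $p\downarrow1$ (Theorem 5).

## 2 Preliminary and Related Work

This section fixes notation, states the problem, and compares our results with earlier ones.

### 2.1 Notations

There are $K\ge2$ arms with mean vector $\mu=(\mu(1),\dots,\mu(K))$. In round $t\le T$, an algorithm $\mathcal A$, possibly randomized, plays $a_t\in[K]$ and observes $\pi_t\in\mathbb R$. It then returns an arm $\mathsf{Out}$, which we also denote by $a_{T+1}$.

For $p>1$, let $q=p/(p-1)$, and let $\mathcal L_p$ be the set of laws $P$ on $\mathbb R$ with $\mathbb E_P|X|^p\le1$. A known moment bound $B$ reduces to this case after dividing payoffs by $B^{1/p}$. We write $\delta_x$ for a point mass, $\check P$ for the law of $-X$ when $X\sim P$, and $\mathrm{KL}(Q,P)=\mathbb E_Q\log(dQ/dP)$.

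### 2.2 Assumptions and Problem Definition

1. The optimal arm $\mathsf{Opt}=\arg\max_k\mu(k)$ is unique.
2. Given $(a_1,\pi_1,\dots,a_{t-1},\pi_{t-1},a_t)$, the payoff $\pi_t$ is drawn from a law in $\mathcal L_p$ with mean $\mu(a_t)$. This law may depend on the history in any measurable way.

We call such a family of laws an *environment*. This is the raw-moment model of Yu et al. (2018), with the moment bound read conditionally on the past, as their analysis of TEA requires. The *Bernoulli environment* with means $\mu$ has independent payoffs in $\{-1,1\}$. It satisfies Assumption 2 for every $p$.

Let $e(\mathcal A,\mu)$ be the supremum of $\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]$ over all environments with means $\mu$. Let $e^{\rm Ber}(\mathcal A,\mu)$ be the error in the Bernoulli environment.

**Definition 1.** *A function $\Gamma(\mu)\ge0$ is attainable for heavy-tailed payoffs if there are algorithms $\mathcal A_T$ with budgets $T$ such that*
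$$\liminf_{T\to\infty}-\tfrac1T\log e(\mathcal A_T,\mu)\ge\Gamma(\mu)\quad\text{for all }\mu.$$
*Attainability for Bernoulli payoffs is defined in the same way with $e^{\rm Ber}$.*

Prior information on $\mu$ is covered by setting $\Gamma=0$ at the excluded vectors.

For two arms, it is convenient to work with a half-gap $m\in(0,1)$ and to put
$$e_T(m)=\sup\{e(\mathcal A_T,\mu):|\mu(1)-\mu(2)|\ge2m\}.$$
An algorithm that is given $\underline\Delta=2m$ only has to make $e_T(m)$ small. An algorithm with no information on the gap should at least be *consistent*: its error should tend to zero in every environment with i.i.d. payoffs for each arm.

### 2.3 Related Work

For bounded payoffs, SR is due to Audibert et al. (2010), and Carpentier and Locatelli (2016) showed that its logarithmic factor in $K$ is necessary. Komiyama et al. (2022), Degenne (2023) and Wang et al. (2023) study exact exponents. Bounded payoffs reduce to Bernoulli payoffs by random rounding, as in Agrawal and Goyal (2012).

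For heavy tails, TEA was introduced into bandits by Bubeck et al. (2013). The fixed-confidence problem under a raw-moment bound was solved asymptotically by Agrawal et al. (2020). With a fixed budget, the known ways to avoid $\underline\Delta$ all lose something. Kagrecha et al. (2022) also drop the moment bound, at the provable cost of exponential decay. The confidence-free estimators of Devroye et al. (2016) for known variance lose constant factors in the exponent. The general reduction from fixed confidence of Balagopalan et al. (2026) loses logarithmic factors.

The closest exact results concern estimators tuned to one confidence level or one margin (Catoni, 2012; Bhatt et al., 2022). In particular, van Parys and Zwart (2026) identify the optimal exponent at a prescribed margin as a Hellinger exponent. Theorem 4(a) is a raw-moment, two-armed counterpart of their result, and it serves as our benchmark. Nishiyama and Sason (2020) show that two-point laws minimize KL divergence given means and variances. We are not aware of earlier work on the equivalence for adaptive algorithms, or on the optimal exponent without a known gap.

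**Table 1:** Fixed-budget guarantees with heavy-tailed payoffs.

| work | assumption | gap given | guarantee |
|---|---|---|---|
| Yu et al. (2018), EA | central moment, $p\le2$ | no | error $O(T^{1-p})$ |
| Yu et al. (2018), TEA | raw moment, $p\le2$ | yes | a positive exponent set by $\underline\Delta$ |
| Kagrecha et al. (2022) | unknown moment bound | no | error $O(e^{-cT^{1-\eta}})$, $\eta>0$ |
| this paper | raw moment, $p\ge2$, any $K$ | either | exactly the Bernoulli exponents |
| this paper | raw moment, $p<2$, $K=2$ | yes | optimal exponent $I_p$ of Eq. (7) |
| this paper | raw moment, $p<2$, $K=2$ | no | optimal exponent $J_p$ of Eq. (4) |

## 3 Algorithms and Analyses

We begin with two estimation tools and two lower bounds. We then treat $p\ge2$ and $p<2$ in turn.

### 3.1 Empirical Estimations and Their Limits

For $p\ge2$, we work with events of the Bernoulli model. The *multilinear extension* of a set $D\subseteq\{-1,1\}^n$ is
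$$f_D(x)=\sum_{y\in D}\prod_{t=1}^n\frac{1+x_ty_t}{2},\qquad x\in\mathbb R^n.\tag{1}$$
It is affine in each coordinate and equals the indicator of $D$ on $\{-1,1\}^n$. Elsewhere it may be negative or exceed one.

**Lemma 1.** *Let $\theta_1,\dots,\theta_n$ be constants. Suppose that $\mathbb E[X_t\mid X_1,\dots,X_{t-1}]=\theta_t$ and $\mathbb E[X_t^2\mid X_1,\dots,X_{t-1}]\le1$. Let $Y_t\in\{-1,1\}$ be independent with means $\theta_t$. Then $\mathbb E f_D(X)^2\le\mathbb P[Y\in D]$.*

*Proof.* Put $G_t(x_1,\dots,x_t)=\mathbb E f_D(x_1,\dots,x_t,Y_{t+1},\dots,Y_n)^2\ge0$. As a function of $x_t$, this is a polynomial of degree at most two, with a nonnegative coefficient of $x_t^2$. Since $Y_t^2=1$,
$$\mathbb E[G_t(X_1,\dots,X_t)\mid X_1,\dots,X_{t-1}]\le G_{t-1}(X_1,\dots,X_{t-1}).$$
Hence $\mathbb E f_D(X)^2=\mathbb EG_n\le G_0=\mathbb P[Y\in D]$. □

For $1<p\le2$, we use a *reweighted empirical average* (REA). Given payoffs $x_1,\dots,x_n$, let $\hat\gamma$ be the smallest maximizer of $\prod_i(1-\gamma+\gamma|x_i|^p)$ over $\gamma\in[0,1]$, and set
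$$r_i=1-\hat\gamma+\hat\gamma|x_i|^p,\qquad\hat\mu=\frac1n\sum_{i=1}^n\frac{x_i}{r_i}.\tag{2}$$
REA equals EA when the empirical $p$-th moment is at most one. Otherwise it shrinks the large payoffs. Comparison with $\gamma=0$, and first-order optimality in the directions of $\gamma=0$ and $\gamma=1$, give
$$\prod_ir_i\ge1,\qquad\frac1n\sum_i\frac1{r_i}\le1,\qquad\frac1n\sum_i\frac{|x_i|^p}{r_i}\le1.\tag{3}$$

The performance of REA is described by the convex program
$$J_p(m)=\inf\{\mathrm{KL}(Q,P):P,Q\in\mathcal L_p,\ \mathbb E_QX\le0,\ \mathbb E_PX\ge m\}.\tag{4}$$
Let $\hat\mu_n(k)$ be the REA of the first $n$ payoffs of arm $k$.

**Lemma 2.** *Let $1<p\le2$ and $\mu(k)-\mu(k')\ge2m>0$. For any algorithm and environment,*
$$\mathbb P[\text{both arms are played at least $n$ times and }\hat\mu_n(k)\le\hat\mu_n(k')]\le(n+1)^2e^{-2nJ_p(m)}.$$

*Proof.* Fix a real number $j<J_p(m)$.

*Step 1: a separating function.* The Donsker–Varadhan formula (Dupuis and Ellis, 1997) can be written as
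$$\mathrm{KL}(Q,P)=\sup_\varphi\{\mathbb E_Q\varphi+1-\mathbb E_Pe^\varphi\},$$
where $\varphi$ ranges over bounded continuous functions. The set $\mathcal L_p$ is weakly compact, and the mean is continuous on it by uniform integrability. Thus the feasible set in Eq. (4) is convex and compact. The expression in braces is continuous and affine in $(Q,P)$, and it is concave and norm-continuous in $\varphi$. Under these conditions, the minimax theorem of Sion (1958) exchanges the infimum and the supremum. So one $\varphi$ makes the expression at least $j$ for all feasible pairs.

Let $c$ be the supremum of $\mathbb E_Pe^\varphi$ over feasible $P$, and put $g=e^\varphi/c$. Since $c-1\ge\log c$, all $P,Q\in\mathcal L_p$ satisfy
$$\mathbb E_PX\ge m\ \Rightarrow\ \mathbb E_Pg\le1,\qquad\mathbb E_QX\le0\ \Rightarrow\ \mathbb E_Q\log g\ge j.\tag{5}$$
Let $M(\theta)=\sup\{\mathbb E_Pg:P\in\mathcal L_p,\ \mathbb E_PX=\theta\}$. An equal mixture of laws with means $\mu(k)$ and $-\mu(k')$ has mean at least $m$. Hence $M(\mu(k))+M(-\mu(k'))\le2$, which gives $M(\mu(k))M(-\mu(k'))\le1$.

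*Step 2: an inversion that preserves the model.* Let $h(x)=\mathrm{sign}(x)|x|^{1-p}$ with $h(0)=0$. Then
$$|x|^ph(x)=x,\qquad|x|^p|h(x)|^p\le(2-p)|x|^p+(p-1).\tag{6}$$
For $x\neq0$, the second relation is the weighted AM–GM inequality for $(|x|^p)^{2-p}$. This is where we use $p\le2$.

Let $P\in\mathcal L_p$ have mean $\theta$. Push the measure $|x|^pP(dx)$ forward by $h$, and put any missing mass at zero. By Eq. (6), the resulting law is in $\mathcal L_p$ and has mean $\theta$. Therefore, for every $\gamma\in[0,1]$, the function
$$g_\gamma(x)=(1-\gamma)g(x)+\gamma|x|^pg(h(x))$$
satisfies $\mathbb E_Pg_\gamma\le M(\theta)$.

*Step 3: a pathwise bound.* For a sample $x$, define the probability measure
$$Q_x=\frac1n\sum_i\frac{(1-\hat\gamma)\delta_{x_i}+\hat\gamma|x_i|^p\delta_{h(x_i)}}{r_i}.$$
By Eqs. (3) and (6), it lies in $\mathcal L_p$ and has mean $\hat\mu$. Concavity of the logarithm gives
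$$\sum_i\log g_{\hat\gamma}(x_i)\ge\sum_i\log r_i+n\mathbb E_{Q_x}\log g\ge n\mathbb E_{Q_x}\log g.$$
Apply this to the payoffs $x$ of arm $k$ and to the negated payoffs $x'$ of arm $k'$, whose parameter we call $\hat\gamma'$. REA is an odd function of the sample. So on the event in the lemma, $(Q_x+Q_{x'})/2$ has nonpositive mean, and Eq. (5) yields
$$\prod_ig_{\hat\gamma}(x_i)\prod_ig_{\hat\gamma'}(x_i')\ge e^{2nj}.$$

*Step 4: averaging over the parameters.* For fixed $\gamma,\gamma'$, form a product $W(\gamma,\gamma')$ as follows. Each of the first $n$ plays of $k$ that occurs contributes $g_\gamma(\pi_t)/M(\mu(k))$. Each of the first $n$ plays of $k'$ that occurs contributes $g_{\gamma'}(-\pi_t)/M(-\mu(k'))$. By Step 2, each factor has conditional mean at most one, so $\mathbb EW(\gamma,\gamma')\le1$.

On our event, $W$ is, in each parameter, a nonnegative combination of the functions $\gamma^s(1-\gamma)^{n-s}$. These satisfy
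$$\gamma^s(1-\gamma)^{n-s}\le\binom ns^{-1}=(n+1)\int_0^1z^s(1-z)^{n-s}\,dz.$$
By Steps 1 and 3, the event therefore implies $\int_{[0,1]^2}W\ge(n+1)^{-2}e^{2nj}$. Apply Markov's inequality and let $j\uparrow J_p(m)$. □

**Lemma 3.** *Let $K=2$, $p>1$ and $m\in(0,1)$. Write $\Lambda=\limsup_T-\frac1T\log e_T(m)$.*

*(a) If $P\in\mathcal L_p$ has mean $m$ and a finite symmetric support, every sequence of algorithms has $\Lambda\le-\log\sum_x\sqrt{P(x)P(-x)}$.*

*(b) Every consistent sequence of algorithms has $\Lambda\le J_p(m)$.*

*Proof.* Let $Z_t=\pi_t$ if $a_t=1$, and $Z_t=-\pi_t$ otherwise. If the arms have laws $(P,\check P)$, then the $Z_t$ are i.i.d. with law $P$, whichever arms are played. Moreover, $\mathsf{Out}$ is a function of $Z_1,\dots,Z_T$ and an independent random seed.

(a) On the instances $(P,\check P)$ and $(\check P,P)$, the algorithm is a test between $P$ and $\check P$ from $T$ observations. By Chernoff (1952), the best exponent of the larger of its two errors is $-\log\min_{s\in[0,1]}\sum_xP(x)^sP(-x)^{1-s}$. By convexity and symmetry, the minimum is at $s=1/2$.

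(b) Take a feasible pair in Eq. (4) with $\mathbb E_QX<0$. Under $(Q,\check Q)$, consistency makes the probability of $\mathsf{Out}=2$ tend to one. Under $(P,\check P)$, this event is an error. Data processing gives
$$T\,\mathrm{KL}(Q,P)\ge(1-o(1))\log(1/e_T(m))-\log2.$$
Any feasible pair can be made to have $\mathbb E_QX<0$ by mixing in a small weight of $(\delta_{-1},P_m)$, where $P_m$ is the law on $\{-1,1\}$ with mean $m$. The latter pair has finite divergence, so joint convexity of KL completes the proof. □

**Remark 1.** Lemma 1 is the standard replacement argument for multilinear polynomials (see Mossel et al., 2010). REA is an empirical likelihood estimator (Qin and Lawless, 1994) under an inequality constraint. Step 1 of Lemma 2 is the duality behind worst-case growth-optimal e-variables (Grünwald et al., 2024). Step 4 is the universal portfolio bound (Cover and Ordentlich, 1996), and mixtures of this kind appear in Agrawal et al. (2020). Lemma 3(b) is the usual change of measure (Kaufmann et al., 2016). The inversion in Steps 2 and 3 is what makes the upper and lower bounds meet.

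### 3.2 Pure Exploration with Finite Variance

In this subsection $p\ge2$, so all conditional second moments are at most one.

#### 3.2.1 Description of Lift

Let $\mathcal A$ be a deterministic algorithm for payoffs in $\{-1,1\}$ with budget $T$. Lemma 1 does not apply directly to its output, because the means of the arms it plays are random. We instead extend every decision of $\mathcal A$.

For $v=(a_1,\dots,a_t)$ with $1\le t\le T+1$, let $D_v\subseteq\{-1,1\}^{t-1}$ be the set of payoff sequences on which the first $t$ decisions of $\mathcal A$ are $v$. Call $v$ *feasible* if $D_v\ne\emptyset$. Write $f_v=f_{D_v}$, and set $f_v=1$ for the empty sequence. Let $N_v$ be the number of feasible sequences of length $T+1$ that extend $v$, and let $N$ be the total number of such sequences. For example, SR has $N\le K!$ for every $T$, since its decisions are determined by the order of rejection.

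**Algorithm 1** Lift($\mathcal A$)

1. Start with the empty sequence $v$.
2. For $t=1,\dots,T+1$:
   - Among arms $k$ with $vk$ feasible, draw $a_t$ with probability proportional to $f_{vk}(\pi_1,\dots,\pi_{t-1})^2/N_{vk}$.
   - Append $a_t$ to $v$. If $t\le T$, play $a_t$ and observe $\pi_t$.
3. Return $a_{T+1}$.

#### 3.2.2 Theoretical Guarantee of Lift

**Theorem 1.** *Let $p\ge2$. Algorithm 1 is well defined. For every $\mu\in[-1,1]^K$, every environment with means $\mu$, and every $v\in[K]^{T+1}$,*
$$\mathbb P[\mathrm{Lift}(\mathcal A)\text{ makes decisions }v]\le N\cdot\mathbb P^{\rm Ber}_\mu[\mathcal A\text{ makes decisions }v].$$
*In particular, $e(\mathrm{Lift}(\mathcal A),\mu)\le N\,e^{\rm Ber}(\mathcal A,\mu)$.*

*Proof.* For a nonempty prefix $v$ of length at most $T$, the sets $D_{vk}$ partition $D_v\times\{-1,1\}$. Summing over the last sign in Eq. (1) gives $\sum_kf_{vk}=f_v$. This identity also holds for the empty prefix. By the Cauchy–Schwarz inequality, summing over feasible $vk$,
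$$\sum_k\frac{f_{vk}^2}{N_{vk}}\ge\frac{(\sum_kf_{vk})^2}{\sum_kN_{vk}}=\frac{f_v^2}{N_v}.$$
By induction, the algorithm only visits prefixes with $f_v\neq0$, so every draw is well defined. The probability of moving from $v$ to $vk$ is at most $(f_{vk}^2/N_{vk})/(f_v^2/N_v)$.

Now fix a feasible $v=(a_1,\dots,a_{T+1})$. For any payoff values, the product of the transition probabilities along $v$ is either zero or, by telescoping, at most $Nf_v(\pi_1,\dots,\pi_T)^2$. Integrating against the environment's payoff laws along $v$ gives
$$\mathbb P[\text{decisions }v]\le N\,\mathbb E_vf_v(\pi_1,\dots,\pi_T)^2,$$
where $\mathbb E_v$ refers to playing the *fixed* sequence $a_1,\dots,a_T$. Under this law, the conditional means $\mu(a_t)$ are constants. Lemma 1 bounds the expectation by $\mathbb P[Y\in D_v]$, which is the Bernoulli probability of the decisions $v$. Summing over all $v$ that end in a wrong arm proves the last claim. □

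**Remark 2.** For $p=2$, the factor $N$ in the first inequality cannot be lowered in general by any other construction. Label the arms by pairs $(t,y)\in[T+1]\times\{-1,1\}$. Let $\mathcal A$ start at $(1,1)$ and choose $a_{t+1}=(t+1,\pi_t)$, so that $N=2^T$.

An algorithm satisfying the inequality with any finite factor makes only feasible decisions. If all payoffs are zero, it therefore follows some feasible $v$ with probability at least $2^{-T}$. Let $y_1,\dots,y_T$ be the signs encoded by $v$. Let the $t$-th arm of $v$ pay $-y_t/m$ with probability $m^2$, and zero otherwise. Then $v$ has probability at least $2^{-T}(1-m^2)^T$, while its Bernoulli probability is $2^{-T}(1-m)^T$. The ratio tends to $N$ as $m\uparrow1$.

Adaptivity can thus make the transfer exponentially costly when $K$ is comparable to $T$. For a fixed number of arms, batching removes this cost.

**Theorem 2.** *Let $p\ge2$ and $n\ge1$ be an integer. For every Bernoulli algorithm $\mathcal A$ with budget $T$, there is an algorithm $\mathcal A'$ with budget $T+Kn$ such that*
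$$e(\mathcal A',\mu)\le K^{T/n+K+1}\,e^{\rm Ber}(\mathcal A,\mu)\quad\text{for all }\mu.$$
*Consequently, a function $\Gamma$ is attainable for heavy-tailed payoffs if and only if it is attainable for Bernoulli payoffs.*

*Proof.* Draw the random seed of $\mathcal A$ first and condition on it. Keep a queue of unused payoffs for each arm. Whenever $\mathcal A$ requests an arm whose queue is empty, refill the queue by playing that arm $n$ times. Serve all requests from the queues. A related batching device appears in Komiyama et al. (2022).

In a Bernoulli environment, this does not change the law of the output, because $\mathcal A$ reads the same i.i.d. sequence from each arm. There are at most $\lfloor T/n\rfloor+K$ refills. Add blocks of arm 1 at the end to reach exactly this number. The buffered algorithm plays at most $T+Kn$ times. Its decisions are determined by the arm of each block and by its output, so $N\le K^{T/n+K+1}$. Apply Theorem 1 and average over the seed.

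For a large target budget $T'$, take $n=\lceil\sqrt{T'}\rceil$ and $T=T'-Kn$. Then $T/T'\to1$, and the prefactor is $e^{o(T')}$ uniformly in $\mu$. Thus every function attainable for Bernoulli payoffs is attainable for heavy-tailed payoffs. The converse holds because $e^{\rm Ber}\le e$. □

The attainable exponents for $p=2$ therefore do not improve if we add independence, higher moments bounded by one, or even $|\pi_t|\le1$.

**Corollary 1.** *Let $p\ge2$ and $K=2$. One algorithm, which is not given a gap, has*
$$e_T(m)\le2(1-m^2)^{\lfloor T/2\rfloor}\quad\text{for all }m\in(0,1).$$
*No algorithm has an exponent larger than $-\frac12\log(1-m^2)$, even if it is given $m$.*

*Proof.* Let $\mathcal A$ play each arm $n=\lfloor T/2\rfloor$ times and return the arm with the larger sum, breaking ties in a fixed way. Then $N\le2$. By the Chernoff bound and AM–GM, its Bernoulli error is at most $(\cosh\lambda-m\sinh\lambda)^{2n}$ for every $\lambda\ge0$. Take $\tanh\lambda=m$ and apply Theorem 1. The lower bound is Lemma 3(a) with $P=P_m$. □

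### 3.3 Pure Exploration with Infinite Variance

In this subsection $1<p<2$.

#### 3.3.1 Description of SR-T(REA)

We keep the schedule of Audibert et al. (2010). For $T>K$, put $\bar K=\frac12+\sum_{k=2}^K\frac1k$ and $n_k=\lceil(T-K)/(k\bar K)\rceil$. The algorithm plays $n_2+\sum_{k=2}^Kn_k\le T$ times.

**Algorithm 2** SR-T(REA)

1. Input $T,K,p$. All arms are active.
2. For $k=K,K-1,\dots,2$:
   - Play each active arm until it has $n_k$ payoffs.
   - Reject an active arm with the smallest REA.
3. Return the remaining arm.

#### 3.3.2 Theoretical Guarantee of SR-T(REA)

For the analysis, order the arms so that $\mu(1)>\mu(2)\ge\dots\ge\mu(K)$, and let $\Delta_k=\mu(1)-\mu(k)$. Put
$$\lambda_1=1-\frac1{\lfloor q\rfloor},\qquad\lambda_2=\sum_{i=2}^{\lfloor q\rfloor}\frac1i,\qquad U_p=(\lambda_1^{1-p}+\lambda_2^{1-p})^{q-1}.$$

**Theorem 3.** *In every environment, Algorithm 2 satisfies*
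$$\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]\le K^2(T+1)^2\exp\Big(-\frac{2(T-K)}{\bar K}\min_{2\le k\le K}\frac{J_p(\Delta_k/2)}k\Big).$$
*Moreover, $J_p(m)\ge m^q/U_p\ge(m/2)^q$.*

*Proof.* If arm 1 is rejected while $k$ arms are active, then some active arm $i\ge k$ has $\hat\mu_{n_k}(1)\le\hat\mu_{n_k}(i)$. Lemma 2 with $m=\Delta_k/2$ and a union bound over $(k,i)$ give the first claim.

For the second, take a feasible pair in Eq. (4) with finite divergence. Let $f=dQ/dP$, and define $y,z\ge0$ by
$$y^q=\int_{f<1}(1-f)^q\,dP,\qquad z^q=\int_{f>1}(1-1/f)^q\,dQ.$$
Hölder's inequality on each region gives $m\le\int x(1-f)\,dP\le y+z$.

Next, $\mathrm{KL}(Q,P)=\int(f\log f-f+1)\,dP$. Where $f<1$, put $w=1-f$. The integrand is then $\sum_{i\ge2}w^i/(i(i-1))\ge\lambda_1w^q$. Where $f>1$, put $w=1-1/f$. The integrand is then $f\sum_{i\ge2}w^i/i\ge\lambda_2fw^q$. Using Hölder's inequality once more,
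$$\mathrm{KL}(Q,P)\ge\lambda_1y^q+\lambda_2z^q\ge(y+z)^q/U_p.$$
Finally, $\lambda_1,\lambda_2\ge1/2$ gives $U_p\le2^q$. □

We now specialize to two arms. Let $u=\sqrt{p(2-p)}$, so that $\sqrt{1-u^2}=p-1$, and define
$$I_p(m)=\begin{cases}-\log\big(1-(2-p)(m/u)^q\big),&0<m\le u,\\[2pt]-\frac12\log(1-m^2),&u\le m<1.\end{cases}\tag{7}$$

**Theorem 4.** *Let $K=2$.*

*(a) For each $m\in(0,1)$, the optimal exponent of $e_T(m)$ over all algorithms, including those given $m$, is $I_p(m)$.*

*(b) The optimal exponent of $e_T(m)$ over consistent algorithms is $J_p(m)$. Algorithm 2 attains it for all $m$ simultaneously.*

*Proof.* Part (b) follows from Lemma 3(b) and Theorem 3, since $\bar K=1$ and $J_p>0$.

For the lower bound on the error in (a), apply Lemma 3(a). If $m\ge u$, use $P_m$. If $m<u$, let $\varepsilon=(m/u)^q$ and $x=\varepsilon^{-1/p}$, and use
$$P=(1-\varepsilon)\delta_0+\varepsilon\tfrac{1+u}2\delta_x+\varepsilon\tfrac{1-u}2\delta_{-x}.\tag{8}$$
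This law has mean $m$ and $p$-th moment one, and $\sum_z\sqrt{P(z)P(-z)}=1-(2-p)\varepsilon$.

For the matching algorithm, play each arm $n=\lfloor T/2\rfloor$ times. Return the arm with the larger sum of $\operatorname{arsinh}(\alpha\pi_t)$, with $\alpha>0$ chosen below. We have $e^{\mp\operatorname{arsinh}(\alpha x)}=\sqrt{1+\alpha^2x^2}\mp\alpha x$. Let $A=\sup_{P\in\mathcal L_p}\mathbb E_P\sqrt{1+\alpha^2X^2}$. Markov's inequality, successive conditioning and AM–GM bound the error by
$$\big[(A-\alpha\mu(1))(A+\alpha\mu(2))\big]^n\le(A-\alpha m)^{2n}.$$

To bound $A$, let $F(z)=\sqrt{1+z^{2/p}}$ for $z\ge0$. Its derivative $F'(t^p)=t^{2-p}/(p\sqrt{1+t^2})$ increases while $t^2<(2-p)/(p-1)$ and decreases afterwards. So $F$ is first convex and then concave. Let $t_0=u/(p-1)$. The point $z_0=t_0^p$ lies in the concave part, $F(z_0)=1/(p-1)$, and the tangent at $z_0$ passes through $(0,F(0))=(0,1)$. Replacing $F$ by this tangent on $[0,z_0]$ gives an increasing concave majorant $\bar F$. By Jensen's inequality, $A\le\bar F(\alpha^p)$.

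If $m<u$, take $\alpha=t_0(m/u)^{q-1}$, so that $\alpha^p=\varepsilon z_0$. Then
$$A-\alpha m\le1+\varepsilon\frac{2-p}{p-1}-\varepsilon\frac{p(2-p)}{p-1}=1-(2-p)\varepsilon.$$
If $m\ge u$, take $\alpha=m/\sqrt{1-m^2}\ge t_0$. Then $A-\alpha m\le\sqrt{1+\alpha^2}-\alpha m=\sqrt{1-m^2}$. □

By Theorem 4, the ratio $I_p(m)/J_p(m)$ is the factor by which a known gap reduces the budget needed for a very small error.

**Theorem 5.** *For every $1<p<2$ and $0<m<u$, we have $J_p(m)<I_p(m)$. Let $c_p=(2-p)u^{-q}$. For every $s\in(0,1)$,*
$$\frac{c_p2^{q-1}(1-s)^q}{\sqrt{\log(1/s)}}\le\liminf_{m\downarrow0}\frac{I_p(m)}{J_p(m)}\le\limsup_{m\downarrow0}\frac{I_p(m)}{J_p(m)}\le c_pU_p.\tag{9}$$
*As $p\downarrow1$, both the limit inferior and the limit superior equal*
$$(1+o(1))\frac{2^{1/(p-1)}}{\sqrt{\log(1/(p-1))}}.$$

*Proof. Strict inequality.* Take $P$ from Eq. (8). Let $b=1-(2-p)\varepsilon$ and $R(z)=\sqrt{P(z)P(-z)}/b$. By symmetry, $R$ has mean zero and $\mathrm{KL}(R,P)=-\log b=I_p(m)$. Its $p$-th moment is $(p-1)/b$, which is less than one because $\varepsilon<1$.

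We spend the unused moment on a distant atom. Choose $y\ge1$ so large that $y(1-m)\ge1+m$ and $p\log y<(1+y)I_p(m)$. Mix the three pairs
$$(R,P),\qquad\big(\delta_{-y},\ y^{-p}\delta_{-y}+(1-y^{-p})\delta_0\big),\qquad(\delta_1,\delta_1)$$
with weights $1-\eta-\eta y$, $\eta$ and $\eta y$. The first mixed law has mean zero and lies in $\mathcal L_p$ for small $\eta>0$. The second lies in $\mathcal L_p$ and has mean at least $m+\eta(y(1-m)-m-1)\ge m$. Joint convexity of KL gives
$$J_p(m)\le(1-\eta-\eta y)I_p(m)+\eta p\log y<I_p(m).$$

*Proof of Eq. (9).* Since $I_p(m)\sim c_pm^q$ as $m\downarrow0$, the last inequality follows from Theorem 3. For the first, put $\ell=\log(1/s)$. For small $\eta>0$, let $x=\eta^{-1/p}$ and $x'=((1-s)/(\ell\eta))^{1/p}$, and define
$$Q_0=\eta\delta_{-x}+(1-\eta)\delta_0,\qquad P_0=s\eta\delta_{-x}+\ell\eta\delta_{x'}+(1-s\eta-\ell\eta)\delta_0.$$
Both laws have $p$-th moment one. The mean of $P_0$ exceeds that of $Q_0$ by $d\eta^{1/q}$, where
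$$d=(1-s)+(1-s)^{1/p}\ell^{1/q}\ge2(1-s)\ell^{1/(2q)}.$$
Also, $\mathrm{KL}(Q_0,P_0)=(2\ell+s-1)\eta+O(\eta^2)\le2\ell\eta$ for small $\eta$.

Mix $\delta_1$ into both laws with weight $\eta^{1/q}/(1+\eta^{1/q})$. The divergence does not increase, and the means become $0$ and $m=d\eta^{1/q}/(1+\eta^{1/q})$. Every small $m$ arises in this way. Hence
$$\limsup_{m\downarrow0}\frac{J_p(m)}{m^q}\le\frac{2\ell}{d^q}\le2^{1-q}\sqrt\ell\,(1-s)^{-q}.$$

*Asymptotics.* As $p\downarrow1$, we have $q\to\infty$, and $c_p\to1$ because $u^2=1-(p-1)^2$. With $s=1/(q\log q)$, the left side of Eq. (9) is $(1+o(1))2^{q-1}/\sqrt{\log q}$. On the right side,
$$U_p=\frac{2^{q-1}}{\sqrt{\lambda_1\lambda_2}}\cosh^{q-1}\Big(\frac{\log(\lambda_2/\lambda_1)}{2(q-1)}\Big).$$
Here $\lambda_1\to1$ and $\lambda_2\sim\log q$, and the last factor tends to one because $\cosh z\le e^{z^2/2}$. Since $q-1=1/(p-1)$, the claim follows. □

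**Remark 3.** The separation extends to $K$ arms. Adding $K-2$ arms that always pay $-1$ preserves both bounds of Lemma 3, since a two-armed algorithm can simulate them. Uniform sampling with the two comparison rules above and a union bound attains $2I_p(m)/K$ and $2J_p(m)/K$ when all gaps are at least $2m$. So the value of a known gap is within a factor $K/2$ of its two-armed value.

The same instances show that the equivalence in Theorem 2 fails for every $p<2$ and every $K$. At the two mean vectors $(\pm m,\mp m,-1,\dots,-1)$, uniform sampling of Bernoulli arms has exponent at least $m^2/K$ by Hoeffding's inequality. For small $m$, this exceeds $I_p(m)\sim c_pm^q$.

## 4 Numerical Examples

We ran no simulations. This section only evaluates the formulas above.

For $p\ge2$, the algorithm of Corollary 1 takes a simple form. Play each arm $n$ times, and negate the payoffs of arm 2 to obtain $Z_1,\dots,Z_{2n}$. Let $f$ be the sum of the coefficients of $z^n,\dots,z^{2n}$ in
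$$\prod_{t=1}^{2n}\Big(\frac{1-Z_t}2+\frac{1+Z_t}2z\Big).$$
Return arm 1 with probability $f^2/(f^2+(1-f)^2)$. This takes $O(n^2)$ arithmetic operations and involves no truncation.

For $p<2$, Table 2 evaluates Eq. (9) with $s=0.02$, rounded outward.

**Table 2:** Budget factor saved by knowing a small gap, with two arms.

| $p$ | $\ge2$ | $1.25$ | $1.2$ | $1.1$ |
|---|---|---|---|---|
| factor | exactly 1 | 6 to 15 | 12 to 27 | 390 to 730 |

## 5 Conclusion

We have studied what a lower bound on the gaps is worth in fixed-budget pure exploration under a raw-moment bound. For $p\ge2$, it is worth exactly what it is worth with Bernoulli payoffs, because the two problems have the same attainable exponents. For $p<2$ and two arms, it raises the optimal exponent from $J_p$ to $I_p$, and the gain at small gaps grows exponentially in $1/(p-1)$.

Our exponents are worst-case over the noise, and the moment bound is assumed known. Lift need not be computationally efficient for an arbitrary algorithm. We have not determined the exact exponents for $p<2$ with three or more arms, or under a bound on central moments alone.

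## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. In *COLT*, 2012.

S. Agrawal, S. Juneja, and P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. In *ALT*, 2020. Updated version: arXiv:1908.09094.

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. In *ICML*, 2022.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

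O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.

T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 1996.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

L. Devroye, M. Lerasle, G. Lugosi, and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society, Series B*, 2024.

A. Kagrecha, J. Nair, and K. Jagannathan. Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

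E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.

T. Nishiyama and I. Sason. On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy*, 2020.

J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 1994.

H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

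P.-A. Wang, R.-C. Tzeng, and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. In *NeurIPS*, 2023.

X. Yu, H. Shao, M. R. Lyu, and I. King. Pure exploration of multi-armed bandits with heavy-tailed payoffs. In *UAI*, 2018.
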